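# Training traps in multi-photon quantum machine learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-photon states can identify a linear optical circuit from far fewer training examples than single photons. Whether those examples also make the circuit easy to train is a separate question. Here we show that extra photons create spurious local minima, or traps, which no amount of overparameterization removes. For one training state, traps exist exactly when it contains at least three photons. The highest fidelity of a trap is exactly 1/3 for every such photon number and every number of modes, and the balanced three-mode splitter is its only source. For random training sets on $m$ modes, $O(m)$ single-photon states give a landscape without traps. With a photon number proportional to $m$, factorially many traps persist up to exponentially large training sets. With two photons, a trap survives even infinite data. The multi-photon advantage in data is therefore reversed when the data must also remove all traps.

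## Introduction

Variational quantum machine learning needs enough data to determine the target and a loss landscape in which an optimizer can find it. For photonic circuits, Wang et al. [1] recently addressed the first requirement. They found that the learning capacity of an $m$-mode interferometer saturates at $L_c=\lceil (m-1)/n\rceil+1$ training states of $n$ photons, so that a constant number suffices when $n\propto m$. For the second requirement they rely on overparameterization, which is expected to leave only good local minima [2].

This expectation has a rigorous basis when the circuit can perform any unitary on the state space, since the fidelity with one target state then has no traps [3]. A universal interferometer, however, reaches only a small subgroup of the $n$-photon unitaries. Wu, Hsieh and Rabitz [4] showed that such restricted control can create traps, for the gate fidelity in representations of SU(2) and SU(3). Ge et al. [5] constructed traps in objectives with several terms. In linear optics, local minima are a familiar obstacle to numerical design [6]. To our knowledge, no earlier work locates the traps of the multi-photon training loss or determines how they depend on the amount of data.

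In this study, we ask how many training states are needed to remove the traps, and how this number depends on the photon number. Specifically, (1) for one training state we find the exact onset of traps and their exact maximal fidelity; (2) for random training sets we prove that the required data grow linearly in $m$ for single photons, but at least exponentially in the regime where $L_c$ is constant. Complete proofs are given in Methods.

## Loss landscape of multi-photon unitary learning

We use the unitary learning task of Ref. [1]. A circuit $U\in\mathrm U(m)$ is trained to reproduce an unknown $V$, and we write $W=V^\dagger U$. The $\ell$th training state has one photon in each column of an $m\times n$ isometry $S_\ell$. The training loss is

$$
C(W)=1-\frac1L\sum_{\ell=1}^L F_\ell(W),\qquad F_\ell(W)=\bigl|\operatorname{per}(S_\ell^\dagger WS_\ell)\bigr|^2 . \tag{1}
$$

A *random* training set has independent Haar-distributed $S_\ell$. The *test loss* is the average infidelity on a fresh random state.

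A *trap* is a local minimum on $\mathrm U(m)$ with positive loss. If a continuous ansatz $U(\boldsymbol\theta)$ reaches every unitary, each trap is also a local minimum in $\boldsymbol\theta$, whatever the number of parameters. Conversely, the ansatz adds no local minima at points where its Jacobian is surjective.

## Learning from one multi-photon state

For $L=1$ we may take the input to be $|\bar n\rangle=|1,\dots,1,0,\dots,0\rangle$. Then $F=|\operatorname{per}A|^2$, where $A$ is the upper-left $n\times n$ block of $W$. We have $F=1$ exactly when $A$ is *monomial*, meaning a permutation matrix with phases [7]. Let $T_{jk}=e^{2\pi i jk/3}/\sqrt3$ be the balanced three-mode splitter, or tritter [8].

**Theorem 1.** Let $L=1$ and $m\ge n$.

(a) For $n\le2$ there are no traps.

(b) Every trap has $F\le 1/3$. Equality holds exactly when $A=T\oplus I_{n-3}$, up to permutations and phases of rows and columns.

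(c) For $1\le b\le n/3$, the circuit $T^{\oplus b}\oplus I_{m-3b}$ is a trap with $F=3^{-b}$. Permuting rows and columns of $A$ gives
$$
\frac{(n!)^2}{18^b\,b!\,(n-3b)!}
$$
isolated connected families of such traps.

The global minima form $n!$ families, so the traps outnumber them by a factor of at least $n^{2n/3-o(n)}$. Part (b) also gives a guarantee that does not weaken with system size: a local optimum with fidelity above $1/3$ is global.

The mechanism is destructive interference. The three-photon output of the tritter has no component with occupations $(2,1,0)$. A small change of the circuit moves one photon at first order, so it cannot convert any other outcome into $(1,1,1)$ at that order.

## Learning from random training sets

We first establish the single-photon benchmark.

**Theorem 2.** Let $n=1$. For every training set, every local minimum has $C\le1/2$. Moreover, there is a constant $\Lambda_1$ such that, for $m\ge\Lambda_1$ and $L\ge\Lambda_1m$ random states, with probability at least $1-1/m$ the only local minima are $U=e^{i\alpha}V$.

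Single photons thus remove all traps with a constant multiple of $L_c=m$ states. With many photons, the circuit can instead memorize one example by permuting its photons. This is invisible to that example and destroys the fidelity of all the others.

**Theorem 3.** There is a constant $\Lambda_2$ with the following property. Suppose that
$$
2\le L\le\exp\!\bigl(n^2/(\Lambda_2 m)\bigr),
$$
and put $\varepsilon=e^{-n^2/(512m)}$. For a random training set, with probability $1-e^{-\Omega(n^2)}$ there are at least $L\,n!/3$ traps, lying in disjoint open sets, such that at each trap:

(a) one training state has fidelity at least $1-\varepsilon$, and the other fidelities sum to at most $\varepsilon$;

(b) the test loss is at least $1-\varepsilon$;

(c) every path that leaves the open set raises the training loss by at least $1/(4L)$.

For $n\propto m$ the capacity saturates at $L_c=O(1)$, yet these traps persist up to $L=e^{\Omega(m)}$. The range of the theorem already contains $L_c$ once $n$ exceeds a constant times $\sqrt{m\log m}$.

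Finally, we consider two photons, the case realized in Ref. [1]. One training state gives no traps here, but abundant data always do.

**Theorem 4.** Let $n=2$ and $m\ge2$. Let $R$ be a diagonal matrix with $\lceil m/2\rceil$ entries $+1$ and the others $-1$. Then $W=R$ is a local minimum of the test loss, with value greater than $1-3/m^2$. Almost surely, for all sufficiently large random training sets, the training loss has a trap with $C>1-3/m^2$.

## Discussion

We have shown that saturation of the learning capacity does not imply a landscape without traps. The two properties need the same order of data for single photons. They are exponentially separated for $n\propto m$, and for two photons the second fails in the limit of infinite data.

These results concern the fidelity loss of Eq. (1). They do not estimate how often a given optimizer is trapped, and they do not exclude efficient learning by other methods. They are also compatible with the successful training in Ref. [1], which used small, specifically chosen datasets. It remains open whether a designed training set can keep $L=O(1)$ and remove all traps, and which photon numbers above two have traps at infinite data.

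## Methods

A hat denotes the action on Fock space, and $N_v$ is the photon number in mode $v$. We also represent states as polynomials, with one variable $x_i$ for each creation operator.

### Interference of two modes

For a unit vector $u\perp e_1$, let $B(c)$ be the rotation $e_1\mapsto ce_1+su$, $u\mapsto cu-se_1$, where $s=\sqrt{1-c^2}$. Its amplitude for preserving the occupations $(1,k)$ is the coefficient of $xy^k$ in $(cx+sy)(cy-sx)^k$, namely

$$
d_k(c)=(k+1)c^{k+1}-kc^{k-1}.
$$

Suppose an entry of $A$ has modulus $c\in(0,1)$. After permuting and rephasing modes, $W_{11}=c$ and $W=B(c)(1\oplus W')$ for a suitable $u$. Let $|\phi'\rangle$ be the state of input photons $2,\dots,n$, and let $\Pi_k$ project onto $N_u=k$. Put $a_k=\langle\phi'|\Pi_k\hat W'|\phi'\rangle$. Since $\hat B$ conserves the number of photons in its two modes,

$$
\langle\bar n|\hat B(c')\,e^{i\alpha N_u}\,\hat W'|\bar n\rangle=\sum_k a_ke^{ik\alpha}d_k(c'),\qquad |a_k|\le q_k. \tag{2}
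$$

Here $q$ is the average of the distributions of $N_u$ in $|\phi'\rangle$ and $\hat W'|\phi'\rangle$, and the bound follows from Cauchy–Schwarz. At $c^2=1/2$ we have $d_k^2=(k-1)^22^{-k-1}\le1/2$. Hence

$$
|A_{ij}|^2=\tfrac12\ \text{ for some } i,j\quad\Longrightarrow\quad F\le\tfrac12. \tag{3}
$$

### Photon statistics of one mode

**Lemma 1.** Place one photon in each of several orthonormal modes. Let $v$ be a unit vector in their span, with weights $w_i=|v_i|^2$, and let $N=N_v$.

(a) For every convex sequence $g_k$, $\ \mathbb E\,g_N\le\sum_{k\ge0}2^{-k-1}g_k$.

(b) If all $w_i\le1/2$, then $\mathbb P(N=1)\le1/3$. Equality requires the nonzero weights to be $(\frac13,\frac13,\frac13)$.

*Proof.* Applying the annihilation operator of $v$ a total of $k$ times gives $\mathbb E\binom Nk=k!\,\mathsf e_k(w)$, with $\mathsf e_k$ the elementary symmetric polynomial. Thus $\mathbb EN=1$, and every expectation is symmetric in $w$ and affine in each $w_i$.

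We use a reduction in the style of Hoeffding [9]. Take a maximizer subject to $\sum w_i=1$ and $0\le w_i\le\beta$. If two weights in $(0,\beta)$ differ, then at fixed sum the objective is a constant plus a multiple of $w_iw_j$. Stationarity forces that multiple to vanish. We can therefore move one of the weights to $0$ or $\beta$ without changing the value. After finitely many moves, all weights in $(0,\beta)$ are equal.

For $r$ equal nonzero weights, $\mathbb E\binom N{k+1}=(1-k/r)\,\mathbb E\binom Nk$. So $G(z)=\mathbb Ez^N$ satisfies

$$
(2-z)G(z)+(1-z)^2G'(z)/r=1. \tag{4}
$$

It follows that

$$
\sum_{j\ge1}\mathbb E(N-j)_+\,z^{j-1}=\frac{G(z)-z}{(1-z)^2}=\frac{1-G'(z)/r}{2-z}.
$$

Since $G'$ has nonnegative coefficients, $\mathbb E(N-j)_+\le2^{-j}$, which is the value for the distribution $2^{-k-1}$. That distribution also has mean one. Every convex sequence is an affine sequence plus a nonnegative combination of the $(k-j)_+$. Taking $\beta=1$ proves (a).

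For (b), take $\beta=1/2$. Suppose first that the reduction ends with a weight $1/2$, so that $v=(e_1+u)/\sqrt2$ up to relabelling and phases. Then $\mathbb P(N=1)=\mathbb E\,d_{N_u}(2^{-1/2})^2$. The convex sequence $g_0=1/2$, $g_k=(k-1)/8$ for $k\ge1$ dominates $d_k^2$, so (a) gives $\mathbb P(N=1)\le5/16$.

Otherwise there are $r\ge3$ equal weights. The first two coefficients of Eq. (4) give
$$
(4r-3)\,\mathbb P(N=1)+4\,\mathbb P(N=2)=r.
$$
Hence $\mathbb P(N=1)\le1/3$, with equality only for $r=3$.

Finally, a different maximizer would reach $(\frac13,\frac13,\frac13)$ in a last move that merges two weights while the others are $(\frac13,\frac13)$. But $\mathbb P(N=1)=\mathsf e_1-4\mathsf e_2+18\mathsf e_3-96\mathsf e_4$ on four weights. The multiple of $w_iw_j$ in that move is $-4+12-\frac{32}3\ne0$, a contradiction. ∎

### The highest trap

We prove Theorem 1(a) and the necessary conditions in 1(b). Let $W$ be a local maximum of $F$, and put $p=|\operatorname{per}A|$. Since $F$ is analytic and not identically zero, $p>0$.

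**Step 1: if $A$ is not unitary, then $F\le1/4$.** Choose unit singular vectors with $Ay=\sigma x$, $A^\dagger x=\sigma y$ and $\sigma<1$. There are unit vectors $x',y'$ in the empty modes such that $W$ maps $\operatorname{span}(y,y')$ onto $\operatorname{span}(x,x')$ by

$$
\begin{pmatrix}z&\sqrt{1-|z|^2}\\ \sqrt{1-|z|^2}&-\bar z\end{pmatrix}\quad\text{at } z=\sigma .
$$

Varying $z$ in the unit disc gives unitaries with block $A(z)=A+(z-\sigma)xy^\dagger$. By the maximum modulus principle, the polynomial $\operatorname{per}A(z)$ is constant. The contraction $A(0)$ satisfies $A(0)y=0$ and $x^\dagger A(0)=0$. Therefore

$$
p=|\langle\bar n|A(0)^{\otimes n}|\bar n\rangle|\le\sqrt{\mathbb P(N_x=0)\,\mathbb P(N_y=0)}\le\tfrac12,
$$

by Lemma 1(a) with $g=(1,0,0,\dots)$.

This also settles part (a). For $n=1$, $A(0)=0$. For $n=2$, constancy gives $\operatorname{per}(xy^\dagger)=2x_1x_2\bar y_1\bar y_2=0$, so $A(0)$ has a zero row or column. Both contradict $p>0$. Hence $A$ is unitary when $n\le2$. Then $F=1$ or $F=(2|A_{11}|^2-1)^2$, respectively, and all local maxima have $F=1$.

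**Step 2: if $A$ is unitary and has an entry with $1/2\le|A_{ij}|^2<1$, then $F<1/3$.** We may now take $m=n$, so that Lemma 1(a) applies to $q$ in Eq. (2). Multiply the $a_k$ by a common phase to make the amplitude equal to $p$, and let $b_k=\operatorname{Re}a_k$. The real part of Eq. (2) has a local maximum at $(c',\alpha)=(c,0)$, so

$$
\sum_k b_kd_k=p,\qquad\sum_k b_kd_k'=0,\qquad\sum_k k^2b_kd_k\ge0 .
$$

For real $\lambda$ and $\mu\ge0$, put $h_k=(1+\mu k^2)d_k-\lambda c\,d_k'$. Then every convex sequence $g_k\ge|h_k|$ gives

$$
p\le\sum_k b_kh_k\le\sum_k2^{-k-1}g_k. \tag{5}
$$

With $\tau=c^{-2}-1\in(0,1]$,
$$
d_k=c^{k+1}(1-k\tau),\qquad c\,d_k'=c^{k+1}\bigl[3k+1-k(k-1)\tau\bigr].
$$
We show in three ranges that $p\le0.577<1/\sqrt3$.

*Range $0<\tau\le1/4$.* Take $\mu=(1-\tau)/10$ and $\lambda=(1-2\tau)/5$. Expansion gives

$$
10h_k=(2-k)c^{k+1}y_k,\qquad y_k=4-k+(k^2+k+2)\tau-k(k-2)\tau^2 .
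$$

Thus $10h_0=4(2+\tau)/\sqrt{1+\tau}\le8.05$, $10h_1=3+\tau\le3.25$ and $h_2=0$.

For $k\ge3$ we claim $c^{k+1}|y_k|\le\beta_k$, where $(\beta_3,\beta_4,\beta_5)=(2.8,2.9,3.2)$ and $\beta_k=k-2$ for $k\ge6$. The lower bound follows from $y_k\ge4-k$. For the upper bound, Taylor's theorem gives
$$
c^{-k-1}\ge1+\tfrac{k+1}2\tau+\tfrac{k^2-1}8\tau^2 .
$$
So $\beta_kc^{-k-1}-y_k$ is at least the following quadratic.

| $k$ | Lower bound |
|---|---|
| $3$ | $1.8-8.4\tau+5.8\tau^2$ |
| $4$ | $2.9-14.75\tau+13.4375\tau^2$ |
| $5$ | $4.2-22.4\tau+24.6\tau^2$ |
| $\ge6$ | $2k-6-\frac12(k^2+3k+6)\tau+\frac18(k-2)(k^2+8k-1)\tau^2$ |

The first three decrease on $[0,1/4]$ and exceed $0.05$ at $1/4$. The last has discriminant $-\frac14(3k^4+6k^3-161k^2+176k-60)$. This equals $-96$ at $k=6$, and is negative for $k\ge7$ because $3k^2+6k>161$. The claim follows.

We can therefore use the convex sequence
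$$
10g=(8.05,\ 3.25,\ 0,\ 2.8,\ 5.8,\ 9.6,\ 4^2,\ 5^2,\ 6^2,\dots).
$$
As $\sum_{k\ge6}(k-2)^22^{-k-1}=27/64$, Eq. (5) gives $p\le0.5765625$.

*Range $1/4\le\tau\le1/2$.* Take $\mu=0$ and $\lambda=(1-2\tau)/(7-2\tau)$. With $\delta=\tau(1-2\tau)\in[0,1/8]$,

$$
h_k=c^{k+1}\frac{(2-k)(3-\delta k)}{7-2\tau}.
$$

The function $(7-2\tau)^2(1+\tau)$ increases on this range, so $h_0\le6/(6.5\sqrt{1.25})<0.83$. The inequality $h_1\le0.36$ is equivalent to $12-70\tau+68\tau^2\le0$. It holds at both endpoints, and hence throughout by convexity.

For $k\ge3$ we have $c^{k-3}|3-\delta k|\le3-\delta$. This is immediate if $\delta k\le3$. Otherwise $k>24$, and Bernoulli's inequality gives $\delta k-3\le\tau(k-3)\le2c^{3-k}$. Consequently $|h_k|\le(k-2)c^2h_1\le0.288(k-2)$.

The sequence $g_0=0.83$, $g_1=0.36$, $g_k=0.288(k-2)$ for $k\ge2$ is convex. It gives $p\le0.415+0.09+0.072=0.577$.

*Range $1/2\le\tau\le1$.* Take $\mu=\lambda=0$ and put $t=c^2\in[\frac12,\frac23]$. Choose $g_0=c$, $g_1=2t-1$ and $g_k=c\,[k(1-t)-t]$ for $k\ge2$. This dominates $|d_k|$. It is convex because $g_1-g_0<-1/3\le g_2-g_1\le c(1-t)$. Hence

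$$
p\le\tfrac14(5c+2c^2-4c^3-1)\le\tfrac{121}{216}<0.577,
$$

where the cubic is maximal at $c=5/6$.

**Step 3: conclusion.** Suppose $1/3\le F<1$. By Step 1, $A$ is unitary, and it is not monomial. Some row $i$ therefore has no entry of modulus one. By Step 2, all $|A_{ij}|^2<1/2$ in that row. Applying Lemma 1(b) to output mode $i$ gives
$$
F\le\mathbb P(N_{e_i}=1)\le\tfrac13 .
$$
So both inequalities are equalities, and row $i$ has exactly three nonzero entries, each of modulus $1/\sqrt3$.

The output state is $\prod_j\ell_j$, with $\ell_j=\sum_kA_{kj}x_k$. By the first equality, its part linear in $x_i$ is a nonzero multiple of $x_1\cdots x_n$. This part is divisible by each of the $n-3$ forms $\ell_j$ with $A_{ij}=0$, so each of them is a multiple of one variable. Thus $A$ splits into a monomial block and a $3\times3$ block.

Every column of the latter contains an entry of modulus $1/\sqrt3$, so the block has no entry of modulus one. The argument above then applies to each of its rows, and all nine entries have modulus $1/\sqrt3$. Such a unitary equals $T$ or $\bar T$ up to phases, because three unit numbers summing to zero form an equilateral triangle. The matrices $T$ and $\bar T$ differ by a column swap. ∎

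### Stability of the tritter

We prove Theorem 1(c), which also completes 1(b). The output of one tritter is
$$
(x_1^3+x_2^3+x_3^3-3x_1x_2x_3)/\sqrt{27}.
$$
Hence $F=3^{-b}$ at $W=T^{\oplus b}\oplus I$.

Write $\langle O\rangle=\langle\bar n|O\hat W|\bar n\rangle/\langle\bar n|\hat W|\bar n\rangle$. For Hermitian $H$, the generator $\hat H=\sum H_{ij}x_i\partial_j$ moves at most one photon, whereas undoing a cubic term takes two moves. So $\langle\hat H\rangle=\sum_{i\le n}H_{ii}$ is real, and

$$
\log F(e^{iH}W)=\log F(W)-Q(H)+O(\|H\|^3),\qquad Q=\operatorname{Re}\langle\hat H^2\rangle-\langle\hat H\rangle^2 .
$$

The component $x_1\cdots x_n$ of the output contributes
$$
4\sum_{i<j\le n}|H_{ij}|^2+\sum_{j\le n<i}|H_{ij}|^2
$$
to $Q$. The coefficient of $x_1x_2x_3$ in $\hat H^2x_1^3$ is $12H_{21}H_{31}$. The cubic terms of the first block therefore contribute
$$
-4\operatorname{Re}(H_{21}H_{31}+H_{12}H_{32}+H_{13}H_{23}),
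$$
and likewise for the other blocks. The terms inside one block combine to

$$
2\bigl(|H_{12}-H_{23}|^2+|H_{23}-H_{31}|^2+|H_{31}-H_{12}|^2\bigr).
$$

Thus $Q\ge0$. Its kernel is spanned by diagonal matrices, matrices on the empty modes, and Hermitian circulants on the blocks.

The fidelity is invariant under left and right multiplication by $\mathrm U(1)^n\times\mathrm U(m-n)$. Since $T$ conjugates diagonal matrices into circulants, the kernel is exactly the tangent space to the orbit of $W$. The Hessian is thus negative definite in the transverse directions, and the orbit is an isolated family of local maxima.

There are $(n!)^2/[36^b\,b!\,(n-3b)!]$ patterns of nonzero entries. Each block is $T$ or $\bar T$ up to phases, and these two are inequivalent under phases alone. This gives the stated count. ∎

### Single-photon training sets

We prove Theorem 2. Write $S_\ell=s_\ell$ and define

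$$
\mathcal C(X,Y)=\frac1L\sum_\ell\Bigl[s_\ell^\dagger X^\dagger Ys_\ell-\overline{s_\ell^\dagger Xs_\ell}\;s_\ell^\dagger Ys_\ell\Bigr],\qquad \mathcal C[X]=\mathcal C(X,X).
$$

This Hermitian form is positive semidefinite, has $I$ in its kernel, and satisfies $\mathcal C[W]=C(W)$. The following argument is a variant of the condition-number criterion for synchronization problems [10].

Let $W$ be a local minimum, with its phase chosen so that $\rho=\operatorname{tr}W/m\ge0$. Along $We^{itH}$, optimality gives
$$
\operatorname{Re}\mathcal C(W,iWH)=0,\qquad \mathcal C[WH]\ge\operatorname{Re}\mathcal C(W,WH^2).
$$
Take $H_1=(W+W^\dagger)/2$ and $H_2=(W-W^\dagger)/2i$, so that $H_1^2+H_2^2=I$. The first condition for $H_2$, and the sum of the second conditions, give

$$
\operatorname{Re}\mathcal C(W,W^2)=0,\qquad\mathcal C[W^2]\ge2\,\mathcal C[W]. \tag{6}
$$

Since $C(W^2)\le1$, this proves $C(W)\le1/2$.

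Suppose now that $\lambda_-\|X\|_F^2\le\mathcal C[X]\le\lambda_+\|X\|_F^2$ for traceless $X$, with $\lambda_+<\frac43\lambda_-$. The upper bound then holds for all $X$. For the traceless matrix $Y=W-\rho I$, Eq. (6) gives

$$
(2+4\rho^2)\lambda_-\|Y\|_F^2\le\mathcal C[W^2]+4\rho^2\mathcal C[W]=\mathcal C[Y^2]\le\lambda_+(1+\rho)^2\|Y\|_F^2 .
$$

As $3(2+4\rho^2)-4(1+\rho)^2=2(1-2\rho)^2\ge0$, we conclude that $Y=0$.

It remains to verify the supposition for random data. Covariance concentration for subgaussian vectors [11] gives
$$
\Bigl\|\tfrac mL\textstyle\sum_\ell s_\ell s_\ell^\dagger-I\Bigr\|\le\tfrac1{12}
$$
with probability $1-e^{-\Omega(m)}$, when $L/m$ exceeds a constant.

On traceless matrices, the forms $X\mapsto|s_\ell^\dagger Xs_\ell|^2$ are independent and positive, with norm at most one and mean $\|X\|_F^2/[m(m+1)]$. By the matrix Chernoff bound [12], their sum has norm above $L/(12m)$ with probability at most
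$$
m^2\bigl[12e/(m+1)\bigr]^{L/(12m)}.
$$
For large $\Lambda_1$, the two failure probabilities sum to at most $1/m$. Outside these events we may take $\lambda_-=10/(12m)$ and $\lambda_+=13/(12m)$. ∎

### Memorization in multi-photon training sets

We prove Theorem 3. We first need an auxiliary stability estimate of the kind studied and conjectured by Berkowitz and Devlin [7]. We include a proof starting from their setup, and claim no priority for it.

**Lemma 2.** Let $A=S^\dagger WS$ for an $m\times n$ isometry $S$, and let $\gamma=1-\sqrt\pi/2$. Then
$$
|\operatorname{per}A|^2\le\exp\Bigl[-\gamma\sum_i\bigl(1-\max_j|A_{ij}|\bigr)\Bigr].
$$
Moreover, $|\operatorname{per}A|^2\le\exp(-\|WS-SM\|_F^2/64)$ for some monomial $M$.

*Proof.* Let $\xi$ be uniform on the torus $\mathbb T^n$. Glynn's formula $\operatorname{per}A=\mathbb E\prod_i\bar\xi_i(A\xi)_i$ and the inequality $x\le e^{x-1}$ give $|\operatorname{per}A|\le\mathbb Ee^{-f^2/2}$, where $f^2=2n-2\|A\xi\|_1$. The function $f$ is the distance from $WS\xi$ to $S\mathbb T^n$, so it is 1-Lipschitz.

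The torus satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(g^2)\le2\,\mathbb E|\nabla g|^2$, by [13] and tensorization. Apply it to $g=e^{-\lambda f^2/2}$, as in Herbst's argument. For $h(\lambda)=-\log\mathbb Ee^{-\lambda f^2}$, it gives $h\le(\lambda+2\lambda^2)h'$. So $h(\lambda)(1+2\lambda)/\lambda$ is nondecreasing, and $h(1/2)\ge\mathbb Ef^2/4$. Therefore
$$
|\operatorname{per}A|^2\le\exp\Bigl[-\sum_i\bigl(1-\mathbb E|(A\xi)_i|\bigr)\Bigr].
$$
The inequality $\mathbb E|\sum_ja_j\xi_j|\le(1-\gamma)\|a\|_2+\gamma\|a\|_\infty$ of Ref. [14] proves the first claim.

Entries of modulus above $1/\sqrt2$ lie in distinct rows and columns. Extend their positions to a permutation $\pi$, and let $M$ carry the phases of $A$ along $\pi$. Then
$$
\|WS-SM\|_F^2=2\sum_i\bigl(1-|A_{i\pi(i)}|\bigr)\le2(2+\sqrt2)\sum_i\bigl(1-\max_j|A_{ij}|\bigr).
$$
Since $2(2+\sqrt2)/\gamma<64$, the second claim follows. ∎

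**Separation of random states.** Put $\Delta=n/\sqrt m$. The hypothesis gives $n\ge\Delta^2\ge\Lambda_2\log L$, so $n$ and $\Delta$ are large. Fix $S$, let $S'$ be random, and put $\Gamma=S^\dagger S'$. We claim that, with probability $1-e^{-\Omega(n^2)}$,

$$
\|\Gamma-M^\dagger\Gamma M'\|_F\ge\Delta \tag{7}
$$

for all monomial $M'$ and all monomial $M$ with zero diagonal.

For fixed $M,M'$, call the left side $Z$. We have $\mathbb E\,\Gamma_{ij}\bar\Gamma_{kl}=\delta_{ik}\delta_{jl}/m$ and $\operatorname{tr}M=0$, so $\mathbb EZ^2=2\Delta^2$. Also, $Z$ is a 2-Lipschitz function of a Haar unitary in Frobenius norm. Concentration on $\mathrm U(m)$ [15] bounds each tail at distance $t$ from the mean by $e^{-mt^2/48}$. Hence $\operatorname{Var}Z\le96/m$, so $\mathbb EZ\ge1.3\Delta$ and
$$
\mathbb P(Z<1.2\Delta)\le e^{-n^2/4800}.
$$

Rounding the phases of $M,M'$ to accuracy $1/(10\sqrt n)$ changes $Z$ by at most $0.2$, because $\|\Gamma\|_F\le\sqrt n$. There are only $e^{O(n\log n)}$ rounded pairs, so a union bound proves the claim. As $\log L\le n/\Lambda_2$, with probability $1-e^{-\Omega(n^2)}$ Eq. (7) holds for all ordered pairs of distinct training states. We assume this from now on.

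**Construction of the traps.** For each $\ell$ and each permutation $\pi$ without fixed points, write $A=S_\ell^\dagger WS_\ell$ and define the open set

$$
\mathcal B_{\ell,\pi}=\bigl\{W:\ F_\ell(W)>\tfrac12\ \text{ and }\ |A_{i\pi(i)}|^2>\tfrac12\text{ for all }i\bigr\}.
$$

It contains a point with $F_\ell=1$. By Eq. (3), $F_\ell\le1/2$ on its boundary.

Let $W$ lie in its closure, and let $M$ carry the phases of $A$ along $\pi$. The entries along $\pi$ are row maxima, so Lemma 2 gives $\|WS_\ell-S_\ell M\|_F^2\le2\log2/\gamma<16$. For $\ell'\ne\ell$ we have $\Gamma=S_\ell^\dagger S_{\ell'}=(WS_\ell)^\dagger(WS_{\ell'})$. Thus, for every monomial $M'$,

$$
\Delta\le\|\Gamma-M^\dagger\Gamma M'\|_F\le4+\|WS_{\ell'}-S_{\ell'}M'\|_F .
$$

Lemma 2 now gives $F_{\ell'}\le e^{-(\Delta-4)^2/64}\le e^{-\Delta^2/256}$. For large $\Lambda_2$, we have $Le^{-\Delta^2/256}\le\varepsilon\le1/4$.

The sum of all training fidelities is therefore at most $3/4$ on the boundary, and at least $1$ somewhere inside. Its maximum over the closure is attained in the interior. That point is a trap satisfying (a) and (c).

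The same argument applies to a fresh random state, uniformly over $\mathcal B_{\ell,\pi}$. The test fidelity is thus at most $e^{-\Delta^2/256}+e^{-\Omega(n^2)}\le\varepsilon$, which proves (b).

Sets with different $\pi$ are disjoint, since a row cannot contain two weights above $1/2$. Sets with different $\ell$ are disjoint by the bound on $F_{\ell'}$. At least $n!/3$ permutations have no fixed point. ∎

### Two photons with infinite data

We prove Theorem 4. Let $\Phi(W)$ be the test fidelity, and put $p_1=\operatorname{tr}W$ and $p_2=\operatorname{tr}W^2$. Under conjugation, the operators on the two-photon space split into three inequivalent irreducible representations. Their characters are

$$
\chi_0=1,\qquad\chi_1=|p_1|^2-1,\qquad\chi_2=\tfrac14|p_1^2+p_2|^2-|p_1|^2 ,
$$

and their dimensions are $D_0=1$, $D_1=m^2-1$ and $D_2=m^2(m-1)(m+3)/4$. Schur's lemma gives $\Phi=\sum_kP_k\chi_k/D_k$, where $P_k$ is the squared Frobenius norm of the $k$th component of $|\bar n\rangle\langle\bar n|$.

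The middle representation consists of the generators $\hat H$ with $H$ traceless. They satisfy $\operatorname{tr}\hat H^2=(m+2)\operatorname{tr}H^2$ and $\langle\bar n|\hat H|\bar n\rangle=H_{11}+H_{22}$. Together with $\sum_kP_k=1$, this gives

$$
P_0=\frac2{m(m+1)},\qquad P_1=\frac{2(m-2)}{m(m+2)},\qquad P_2=\frac{m^2+m+2}{(m+1)(m+2)} .
$$

Up to an additive constant and a positive factor, $\Phi$ therefore equals

$$
J=|p_1^2+p_2|^2+4\kappa|p_1|^2,\qquad\kappa=\frac{m(m-2)(m+3)}{2(m^2+m+2)}-1 .
$$

Note that $-1\le\kappa<(m+1)/2$.

A unitary near $R$ has eigenvalues $\sigma_je^{i\vartheta_j}$, with $\sigma_j=R_{jj}$ and small $\vartheta_j$. Put
$$
d=\sum_j\sigma_j\in\{0,1\},\qquad u=\sum_j\sigma_j\vartheta_j,\qquad E_\pm=\sum_{\sigma_j=\pm1}\vartheta_j^2 .
$$
Use the global phase to impose $du+\sum_j\vartheta_j=0$. To second order,
$$
p_1=d+iu-\tfrac12(E_+-E_-),\qquad p_2=m-2idu-2(E_++E_-).
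$$
The second-order change in $J$ is then

$$
\delta J=\begin{cases}(4\kappa-2m)u^2-4m(E_++E_-),&d=0,\\[2pt]
(4\kappa-2m-2)(u^2+E_-)-(6m+6+4\kappa)E_+,&d=1.\end{cases}
$$

Both forms are negative definite. In the first case we use $4\kappa-2m<2$ and $u^2\le m(E_++E_-)$. Hence the compact set $\mathcal R=\{e^{i\alpha}gRg^\dagger: \alpha\in\mathbb R,\ g\in\mathrm U(m)\}$ has a neighbourhood in which $\Phi$ is maximal exactly on $\mathcal R$. Since $\chi_1(R)\le0$ and $\chi_2(R)/D_2\le1/m^2$, we have $\Phi(R)<3/m^2$.

Finally, $C$ is an average of independent, identically distributed polynomials of fixed degree in $W$ and $\bar W$, with bounded coefficients. It therefore converges uniformly to $1-\Phi$ almost surely. For all large $L$, its minimum over a small closed neighbourhood of $\mathcal R$ is attained in the interior and exceeds $1-3/m^2$. ∎
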